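# The Bias of Recursion: Which Exponential Families Survive Model Collapse on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram that is repeatedly refitted to its own samples collapses to a point. That point is a fair draw from the original distribution, so averaging independent runs undoes the damage. We determine when this remains true for regular finite-dimensional exponential families trained by maximum likelihood on purely synthetic data.

There are two cases. In the first, the sufficient statistic is produced by finitely many coin tosses, each triggered by an event whose indicator is already a feature of the model. The averaged model then equals the original at every generation and every sample size. In the second, for almost every initial model, the average is at total variation distance at least $cs$ from the original after $sM$ generations of $M$ samples, for small $s$ and large $M$. Here $c>0$ depends on the initial model, and no $O(1/M)$ correction to the estimator removes the bias.

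On finite sample spaces we also identify the large-sample law of the final point. In the second case it differs from the initial distribution for almost every start. As consequences, a hierarchical Markov random field is fair exactly when it is decomposable, and a softmax layer with biases over fixed, distinct embeddings is fair exactly when these are affinely independent.

## 1 Introduction

Generative models increasingly learn from data written by other generative models. Shumailov et al. (2023) showed that this feedback is destructive: rare events disappear first, and eventually the model concentrates on almost nothing. They call the two stages early and late model collapse.

Their discrete example contains a consolation. A histogram ends at outcome $x$ with probability exactly $p_0(x)$. Each lineage of models loses its diversity, but a population of independent lineages retains the whole distribution. Their Gaussian example behaves differently, since its averaged model stops being Gaussian after one step.

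Which behaviour is the rule? If collapse is only noise, pooling many independently evolved models repairs it. If collapse has a direction, all lineages share an error that pooling leaves in place.

We settle the question for regular exponential families. These include histograms, Gaussians, fully observed Markov random fields and softmax layers over fixed embeddings. Maximum likelihood estimates the mean of every feature without bias in these families, so one might expect fairness to be common. We prove that it forces the family to be a finite procedure of coin tosses.

Section 3 defines fairness and isolates the source of bias. Section 4 gives the classification, and Section 5 applies it to standard models. Two probabilistic arguments are in the Appendix. Our contributions are as follows.

- We classify the regular exponential families that recursive maximum likelihood preserves on average.
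- In every other such family, and from almost every start, we prove a bias that persists as the sample size and the number of generations grow proportionally.
- For finite sample spaces, we find the large-sample law of late collapse and prove the same dichotomy for it.

## 2 Related work

### 2.1 Model collapse as neutral drift

Recursive histogram fitting is the Wright–Fisher process. Its limit and speed are studied by Seddik et al. (2024) and Suresh et al. (2024). Riis (2026) uses it as the neutral baseline against which selection is measured. Athreya et al. (2026) analyse collapse when each model is the conditional mean of its successor, and note that this is in general an approximation. Theorem 1 says exactly which exponential families satisfy that assumption under maximum likelihood.

The closest work on the dynamics is by Jangjoo et al. (2025). They observe that the sufficient statistics of a recursively fitted exponential family form a martingale, deduce absorption, and derive a diffusion approximation. We use both the martingale and the diffusion. Dey and Donoho (2024) and Xu et al. (2025) study the error of the fitted parameters. To our knowledge, the families that preserve the averaged distribution have not been classified.

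### 2.2 Models with explicit estimators

The function $R$ below is, up to normalisation, the mixture mean curvature of information geometry (Amari, 1985; Komaki, 1996). Its role in second-order expansions is classical. Our main step is to determine the exponential families on which it vanishes.

Among discrete undirected graphical models, decomposability characterises rationality of the maximum likelihood estimator (Geiger et al., 2006) and its agreement with the unbiased estimator (Mano, 2025). These are precedents for Corollary 6.

Rational estimators are products of powers of linear forms (Kapranov, 1991; Huh, 2014). Staged trees, which include our coin models, are standard examples (Duarte et al., 2021). We have to prove rationality first, and then we reuse Kapranov's argument. Our recursion over vertices resembles the construction of barycentric coordinates by Warren (1996). The polytopes we arrive at are $0/1$ instances of those of Nakajima (1985).

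## 3 What is a fair collapse?

We identify an observation with its sufficient statistic and prepend a coordinate equal to $1$. The sample space is then the support $X\subset\{1\}\times\mathbb R^{d-1}$ of a probability measure $h$, and we may assume that $X$ spans $\mathbb R^d$. The *features* are the linear forms on $\mathbb R^d$, viewed as functions on $X$. They form a space $L$ containing the constants.

Consider the finite measures $e^{\eta\cdot x}h(dx)$. The family is *regular* if the set of admissible $\eta$ is open, which we always assume. We use two standard facts (Barndorff-Nielsen, 1978; Brown, 1986).

- The map $\eta\mapsto m=\int x\,e^{\eta\cdot x}\,dh$ is an analytic diffeomorphism onto the interior $C^\circ$ of the convex cone $C$ generated by $X$. We write $\varphi_m(x)=e^{\eta(m)\cdot x}$. The *model* consists of the members of mass one.
- If $X$ is finite, the mean map is a homeomorphism from the closure of the model onto $\Delta=\operatorname{conv}X$. The relative interior of each face corresponds to the model restricted to that face.

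Start from a member $p_0$ of the model, and fit $p_{t+1}$ to $M$ independent samples of $p_t$. Maximum likelihood returns the member whose mean is the sample mean $\bar x$. For finite $X$ we allow members of the closure, so the fit always exists.

Our negative result covers more learners. Call a learner *nearly maximum likelihood* if the following holds for every compact set of means of the model. For large $M$, whenever $\bar x$ lies in that set, the learner returns a member with mean $\bar x+O(1/M)$, uniformly. On other data it may return any distribution on $X$. This allows a fixed quadratic penalty, a fixed finite set of retained real samples, and any convention for when the maximum likelihood estimate does not exist.

**Definition (Fair collapse).** A family is *fair* if recursive maximum likelihood gives $\mathbb E p_t=p_0$ for all $p_0$, $M$ and $t$.

### 3.1 Coin models

**Definition (Coin model).** The one-point model is a coin model. Given a coin model and a nonempty event $G$ whose indicator is one of its features, we obtain another as follows. Draw an outcome. If it lies in $G$, toss a new coin with its own free bias and append the result.

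We call $G$ the *gate* of the coin. The coin splits $G$ into heads $A$ and tails $B$. The new model is an exponential family with the one additional feature $1_A$. We call a family a coin model if the laws of its sufficient statistic form one after relabelling.

A histogram is a coin model, obtained by repeatedly splitting an outcome in two. Independent bits form a coin model in which every gate is the whole space.

### 3.2 The cause of bias

For $m\in C^\circ$, put
$$V=\int xx^\top\varphi_m\,dh,\qquad K=V^{-1},\qquad D=\det V,\qquad \kappa_m(x)=x^\top Kx .$$
The function $\kappa_m$ is the leverage. Let $\Pi$ be the orthogonal projection onto $L$ in $L^2(\varphi_mh)$, and define the *residual leverage*
$$R_m=\kappa_m-\Pi\kappa_m .$$
For members of mass one, $\Sigma=V-mm^\top$ is the covariance of one sample. All derivatives below are taken in $m$, and $\partial_x$ is the derivative in the direction $x$. We have
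$$\partial_x\log\frac{\varphi_m(x)}{D(m)}=R_m(x), \tag{1}$$
$$\operatorname{tr}\big(\Sigma\,\nabla^2\varphi_m(x)\big)=\varphi_m(x)R_m(x). \tag{2}$$

To verify these, let $\psi(m)=\int(\varphi_m\log\varphi_m-\varphi_m)\,dh$. Then $\nabla\psi=\eta$ and $\nabla^2\psi=K$, so $\nabla\log\varphi_m(x)=Kx$. Differentiating the determinant gives
$$\partial_x\log D=\int\kappa_m(y)\,(x^\top Ky)\,\varphi_m(y)\,h(dy)=\Pi\kappa_m(x),$$
which proves (1).

Next, $\nabla^2\varphi_m(x)=\varphi_m(x)(Kxx^\top K+\partial_xK)$ and $\operatorname{tr}(V\partial_xK)=-\partial_x\log D$. This proves (2) with $V$ in place of $\Sigma$. The term $mm^\top$ contributes nothing, because $\varphi_m$ is homogeneous of degree one in $m$.

By (2), the leading effect of one generation on the averaged density is a factor $1+R_m(x)/2M$. For a Gaussian with unknown mean and variance, $R=(z^4-6z^2+3)/2$ at the standardised observation $z$. The average therefore gains mass at the centre and in the far tails, and loses it in between.

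## 4 Theoretical results

Let $\rho(p)=\min_{f\in L}\mathbb E_p|\kappa-f|$, where $\kappa$ is the leverage of $p$. This vanishes exactly when the residual leverage does. Total variation is normalised to lie in $[0,1]$.

**Theorem 1 (Early collapse).** *Consider a regular exponential family.*

*(a) If it is a coin model, maximum likelihood gives $\mathbb Ep_t=p_0$ for every $M$, every $t$ and every $p_0$ in the closure of the model.*

*(b) Otherwise $\rho(p_0)>0$ outside a closed Lebesgue-null set of parameters, and every nearly maximum likelihood learner satisfies*
$$\liminf_{s\downarrow0}\ \liminf_{M\to\infty}\ \frac1s\,d_{\rm TV}\big(\mathbb Ep_{\lfloor sM\rfloor},\,p_0\big)\ \ge\ \frac{\rho(p_0)}4 . \tag{3}$$

*In particular, the fair families are exactly the coin models.*

**Theorem 2 (Late collapse).** *Let $X$ be finite and use maximum likelihood. Almost surely, $p_t$ is eventually a fixed point mass at a vertex of $\Delta$. Let $\nu_M(m)$ be the law of that vertex when $p_0$ has mean $m$.*

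*As $M\to\infty$, $\nu_M$ converges uniformly to the unique continuous function $\nu$ on $\Delta$ that equals $\delta_v$ at each vertex $v$ and is a classical solution of*
$$\operatorname{tr}\big(\Sigma(m)\nabla^2\nu(m)\big)=0$$
*in the relative interior of each face.*

*For a coin model, $\nu_M(m)=p_0$ for all $M$ and $p_0$. For any other model, $\nu(m)\ne p_0$ for almost every $p_0$.*

Both results rest on a rigidity theorem. Call a family *neutral* if $R_m=0$ on $X$ for every $m\in C^\circ$. By homogeneity it suffices to consider members of mass one.

**Theorem 3 (Rigidity).** *Every neutral regular exponential family is a coin model.*

We prove Theorem 1(a) in Section 4.1 and Theorem 3 in Sections 4.2–4.4. Appendix A.1 proves (3) for every family. The rest of Theorem 1(b) then follows, since $\int R_m^2\varphi_m\,dh$ is analytic in $m$ and, by Theorem 3, not identically zero. Appendix A.2 proves Theorem 2.

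### 4.1 Coin models are fair

We show by induction on the number of coins that one fit is unbiased. Let the last coin have gate $G$ and heads $A$, and let $N(\cdot)$ denote sample counts.

Fit the smaller model to the data with the last toss removed, obtaining $\hat p'$. Since $1_G$ is a feature, $\hat p'(G)=N(G)/M$. Give the last coin the bias $N(A)/N(G)$. If $N(G)=0$, the bias is irrelevant. The resulting distribution lies in the closure of the model and matches all feature means, so it is the maximum likelihood fit.

Conditionally on the earlier tosses, $N(A)/N(G)$ is unbiased whenever $N(G)>0$. By induction $\hat p'$ is unbiased as well. Hence $\mathbb E[p_{t+1}\mid p_t]=p_t$, which proves Theorem 1(a). ∎

We record a formula for later. For finite $X$, write $w_x(m)=h_x\varphi_m(x)$ for the mass of $x$. If $1_S\in L$, write $m[S]$ for the value of this linear form at $m$, which is the mass of $S$. In a coin model,
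$$w_x(m)=m[X]\prod_{\text{coins}}\Big(\frac{m[A]}{m[G]}\Big)^{1_A(x)}\Big(\frac{m[B]}{m[G]}\Big)^{1_B(x)} . \tag{4}$$

### 4.2 Neutral families are discrete

By (1), neutrality says that
$$\varphi_m(x)/D(m)\ \text{ is constant along lines in the direction }x. \tag{5}$$

**Lemma 4.** *In a neutral family, $X$ is finite. Each facet of $C$ is defined by a feature that is the indicator of a set.*

*Proof.* Fix $m$ of mass one. The positive definite form $y^\top Ky$ agrees with a linear function on $X$, so $X$ is compact. For the same reason, for each $x\in X$ the function $y\mapsto(y-x)^\top K(y-x)$ agrees on $X$ with a feature $f_x$, and $f_x(x)=0$.

Put $m_s=m+sx$ for $s\ge0$. The corresponding measure has mass $1+s$, and
$$\int|y-x|^2\varphi_{m_s}\,dh\le c\,f_x(m_s)=c\,f_x(m)\le c',$$
with constants independent of $x$ and $s$. Translate the last $d-1$ coordinates so that $x$ is their origin. This preserves $D$, and Hadamard's inequality gives $D(m_s)\le c''(1+s)$. By (5),
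$$\varphi_{m_s}(x)\le a(1+s)$$
for a constant $a$ independent of $x$ and $s$.

Let $H(s)$ be the relative entropy of the probability measure $\varphi_{m_s}h/(1+s)$ with respect to $h$. Then $\psi(m_s)=(1+s)(H(s)+\log(1+s)-1)$, so
$$\frac{d}{ds}\big[(1+s)H(s)\big]=\log\frac{\varphi_{m_s}(x)}{1+s}\le\log a .$$
These probability measures converge weakly to $\delta_x$. Lower semicontinuity of relative entropy gives $-\log h(\{x\})\le\log a$. Every point of $X$ thus has mass at least $1/a$, and $X$ is finite.

Now let the feature $f\ge0$ define a facet, and consider the masses $h_xe^{-sf(x)}$ as $s\to\infty$. The matrix $V$ tends to a matrix of rank $d-1$ with kernel spanned by $f$. Its adjugate $DK$ therefore tends to a positive multiple of $ff^\top$. Since $D\kappa\in L$ throughout, $f^2\in L$. This feature vanishes on the facet, so it is a multiple of $f$. Hence $f$ is a multiple of an indicator. ∎

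Call the sets in Lemma 4 *cells*. When $d=1$, the only cell is $X$. The indicators of cells span $L$, because $C$ is pointed. Choosing a basis made of $1$ and $d-1$ such indicators, we may assume
$$X\subset\{1\}\times\{0,1\}^{d-1}.$$
In particular, every point of $X$ is a vertex of $\Delta$.

### 4.3 Neutral families have a product formula

We first build smaller neutral models. We use the fact that, in any finite model, $D$ tends to zero at each boundary point of the cone. Indeed, $V$ stays bounded there, and $f^\top Vf\le(\max_Xf)\,f(m)$ for a feature $f\ge0$.

**Reduction at a point.** Let the model be neutral, with $d\ge2$, and let $x\in X$. Put $L_x=\{f\in L:f(x)=0\}$. The polyhedron
$$\{f\in L_x: f\ge1\text{ on }X\setminus\{x\}\}$$
is nonempty and contains no line. Choose a vertex $f$ of it, and let $Y=\{y\in X:f(y)=1\}$. Restriction to $Y$ is injective on $L_x$, and its image contains the constants. Thus $L_x$ and $h|_Y$ define a model on $Y$ with $d-1$ features. Denote its cone, matrix and determinant by $C_Y$, $V_Y$ and $D_Y$.

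Write $\bar m$ for the image of $m$ in $\mathbb R^d/\mathbb Rx$, and $\bar C$ for the image of $C$. We claim that
$$\text{the model on $Y$ is neutral},\qquad C_Y=\bar C,\qquad D(m)/w_x(m)=D_Y(\bar m). \tag{6}$$
The last equality holds up to a positive constant that depends on the bases.

For $g\in L_x$, consider the masses $h\,e^gs^{1-f}$ as $s\to\infty$. The mass of $x$ is $h_xs$, the masses on $Y$ are fixed, and the others tend to zero. In a basis made of $1$ and a basis of $L_x$,
$$V=\begin{pmatrix}h_xs+O(1)&O(1)\\O(1)&V_Y+o(1)\end{pmatrix}.$$
Hence $D/w_x\to D_Y$ and $\kappa(y)\to\bar y^\top V_Y^{-1}\bar y$. The limit of $\kappa$ belongs to $L$ and vanishes at $x$. So the model on $Y$ is neutral.

By (5), $D/w_x$ is a positive continuous function of $\bar m\in\bar C^\circ$. The limit just computed shows that it equals $D_Y$ on $C_Y^\circ$. Since $D_Y$ tends to zero at the boundary of $C_Y$, that boundary does not meet $\bar C^\circ$. Therefore $C_Y=\bar C$, and (6) follows.

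**Lemma 5.** *In a neutral family there are integers $n_S$, indexed by the nonempty sets $S$ with $1_S\in L$, such that*
$$w_x(m)=\prod_{S\ni x}m[S]^{n_S},\qquad D(m)=c\prod_Sm[S]^{n_S}. \tag{7}$$
*Cells have $n_S=1$, and all other sets have $n_S\le0$.*

*Proof.* Let $Q(m)$ be the product of $m[S]$ over all cells. We first show by induction on $d$ that $Q/D$ is a polynomial. This is clear for $d=1$.

For $d\ge2$, the facets of $\bar C$ come from the facets of $C$ that contain $x$. By (6) and induction, $Qw_x/D$ is a polynomial for every $x$. Since $m=\sum_xw_x\,x$, the product of $Q/D$ with any coordinate of $m$ is a polynomial. Two coordinates are coprime, so $Q/D$ is a polynomial. In particular, $D$ and all the $w_x$ are homogeneous rational functions.

Factor $w_x=c_x\prod_jF_j^{a_j(x)}$ over $\mathbb C$. Here the $F_j$ are non-proportional irreducible homogeneous polynomials, and the functions $a_j:X\to\mathbb Z$ are nonzero. Then
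$$Kx=\nabla\log w_x=\sum_ja_j(x)\,\frac{\nabla F_j}{F_j}.$$
The fields $\nabla F_j/F_j$ are linearly independent, because their poles differ. So each $a_j$ respects all linear relations among the points of $X$. This means that $a_j\in L$, and $K=\sum_j(\nabla F_j)a_j^\top/F_j$.

Take $u,v$ with $a_j(u)=0$ and $a_j(v)=1$. The symmetry $u^\top Kv=v^\top Ku$ forces $F_j$ to divide $\partial_uF_j$, so $\partial_uF_j=0$. Hence $F_j$ is a multiple of the linear form $a_j(m)$.

If a rational function is constant in some direction, so is each of its irreducible factors, as logarithmic differentiation shows. Apply this to $D/w_x$ using (5), and let $n_j$ be the exponent of $F_j$ in $D$.

- If $a_j(x)\ne0$, then $F_j$ varies in the direction $x$ and must cancel from $D/w_x$. So $a_j(x)=n_j$, and $a_j$ is $n_j$ times an indicator.
- Any other factor of $D$ would be constant in every direction $x\in X$, which is impossible.

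This gives (7) up to the constants $c_x$. Letting $m\to x$ shows that $c_x=1$.

Since $Q/D$ is a polynomial, $n_S\le1$ for cells and $n_S\le0$ otherwise. Since $D$ vanishes at a generic point of each facet, cells have $n_S=1$. ∎

### 4.4 Recovering the last coin

We now prove Theorem 3 by induction on $d$. The case $d=1$ is the one-point model, so let $d\ge2$. Call $S$ a *separator* if $n_S<0$. We will find two outcomes that lie in the same separators, and use them to split off a coin.

We repeatedly use the following observation.

> **(∗)** On a Cartesian product, a $0/1$-valued sum of functions of the individual factors depends on at most one factor.

Indeed, dependence on two factors would produce at least three values.

**Step 1: the model splits at a separator.** Let $G\ne X$ be a separator, with $n_G=-k$. We claim that there are subspaces $U_0,\dots,U_k$ of $L$, consisting of functions supported in $G$, such that
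$$\bigcap_iU_i=\mathbb R1_G,\qquad\sum_{S:\,1_S\in U_i}n_S1_S=0\quad\text{for each }i. \tag{8}$$

Reduce the model at a point $x\notin G$. By (6), (7) and unique factorisation, the product formula of the reduced model uses the sets $S\cap Y$ with $x\notin S$, with unchanged exponents. Repeat until the remaining sample space $Y$ is contained in $G$.

The remaining feature space $U\subset L$ contains $1_G$ and restricts injectively to $Y$. Its product formula uses exactly the sets with $1_S\in U$. By the equality of cones in (6), the image of any $z\in X$ is a nonnegative combination of points of $Y$, with total weight $1_G(z)$. So all functions in $U$ vanish outside $G$.

By induction, the model on $Y$ is a coin model. The exponent of its whole space is $-k$. Comparing with (4), exactly $k+1$ of its coins have the whole space as their gate. Each such coin starts a new Cartesian factor. By (∗), every other gate depends on just one existing factor, and its coin extends that factor. Thus $Y$ is a product of $k+1$ factors, and its features are sums of functions of single factors.

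Each coin satisfies $1_A+1_B-1_{\rm gate}=0$. By (4), the sum of $n_S1_S$ over the proper subsets belonging to any one factor is therefore the constant $1$ on $Y$. This constant is the element $1_G$ of $U$.

Let $U_i$ consist of the elements of $U$ that do not depend on factor $i$. Their intersection is $\mathbb R1_G$, and the sum in (8) is $k1_G-k1_G=0$. This proves the claim.

**Step 2: partition functions factor.** Define the multi-affine polynomials
$$Z_S(\zeta)=\sum_{x\in S}h_x\zeta^x,\qquad\zeta\in\mathbb C^d .$$
By *prime* we mean an irreducible polynomial that is not a monomial, taken up to scalars. The irreducible factors of a multi-affine polynomial use disjoint blocks of variables. So $S$ is the Cartesian product of their supports, and (∗) gives:

> **(∗∗)** If $1_T\in L$ and $S\cap T\neq\emptyset$, then $Z_{S\cap T}$ is obtained from $Z_S$ by deleting terms from at most one prime factor.

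Call a prime factor $q$ of $Z_G$ *private to $G$* if every $S$ with $n_S\ne0$ and $q\mid Z_S$ is contained in $G$. We claim that each separator $G\ne X$ has at least two private primes.

Fix $i$. Choose $m'$ generic in the annihilator of $U_i$, so that $m'[S]=0$ exactly when $1_S\in U_i$. Choose any $m''\in C^\circ$. Evaluate the rational functions $w_x$ at $m'+\varepsilon m''$. By (7) and (8), the powers of $\varepsilon$ cancel, so each has a finite nonzero limit $w_x^*$ as $\varepsilon\to0$.

For every integer relation $\sum_xb_x\,x=0$, the identity $\prod_x(w_x/h_x)^{b_x}=1$ passes to the limit. Hence $x\mapsto w_x^*/h_x$ extends to a homomorphism from the lattice generated by $X$ to $\mathbb C^*$. It extends further to $\mathbb Z^d$, because $\mathbb C^*$ is divisible. So $w_x^*=h_x\zeta_*^x$ for some $\zeta_*\in(\mathbb C^*)^d$.

The identity $\sum_{x\in S}w_x=m[S]$ also passes to the limit, giving $Z_S(\zeta_*)=m'[S]$. In particular, some prime factor $q_i$ of $Z_G$ vanishes at $\zeta_*$. If $1_S\in L$ and $q_i\mid Z_S$, then $m'[S]=0$, so $1_S\in U_i$. Thus $q_i$ is private to $G$.

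Suppose that $q_0,\dots,q_k$ were all the same prime. By (8), it would divide no $Z_S$ with $n_S\neq0$ other than $Z_G$. But for $x\in G$, (7) gives
$$h_x\zeta^x=\prod_{S\ni x}Z_S(\zeta)^{n_S},$$
and the prime could not cancel from the right side. This contradiction proves the claim.

**Step 3: two outcomes lie in the same separators.** If there is no separator other than $X$, any two outcomes will do. Otherwise, among all primes private to a separator different from $X$, choose one with the fewest terms. Call it $q$, and its separator $G$. Choose distinct $x,y\in G$ that differ only in the variables of $q$.

Suppose that a separator $G'$ contains exactly one of $x,y$. Then $G\not\subset G'$. By (∗∗),
$$Z_{G\cap G'}=\tilde q\cdot Z_G/q,$$
where $\tilde q$ consists of some but not all of the terms of $q$.

Now apply (∗∗) to $Z_{G'}$. At least one of the two primes private to $G'$, say $q'$, is left intact and divides $Z_{G\cap G'}$. It does not divide $Z_G$, because $G\not\subset G'$. Hence it divides $\tilde q$. A factor of a multi-affine polynomial has at most as many terms as the polynomial, so $q'$ has fewer terms than $q$. This contradicts the choice of $q$.

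**Step 4: splitting off the coin.** Each separator and its complement are vertex sets of faces of $\Delta$. So the outcomes lying in exactly the same separators as $x$ are the vertices of a face. By Step 3, this face contains an edge. Rename its endpoints $x,y$. By (7),
$$\frac{w_y}{w_x}=\frac{\prod_{\text{cells }S\ni y,\ S\not\ni x}m[S]}{\prod_{\text{cells }S\ni x,\ S\not\ni y}m[S]} .$$
As $m\to\alpha x+\beta y$ with $\alpha,\beta>0$, the left side tends to $\beta/\alpha$. The numerator therefore contains exactly one cell $A$, and the denominator exactly one cell $B$.

Put $u=y-x$. Adding $u$ to a point raises the form $1_A$ by one, lowers $1_B$ by one, and changes no other cell form. If $z\in B$, all cell forms are nonnegative integers at $z+u$, so $z+u\in\Delta$. Cell forms are at most one on $\Delta$. It follows that $z\notin A$ and that $z+u$ is a $0/1$ vector. Hence $z+u$ belongs to $X$, and indeed to $A$. By symmetry, $A=B+u$, and $A\cap B=\emptyset$.

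The identity $w_y/w_x=m[A]/m[B]$ reads $Z_A=(h_y/h_x)\zeta^uZ_B$. Thus $h_{z+u}/h_z$ is the same for all $z\in B$.

Merge each $z\in B$ with $z+u$, and keep the features $L'=\{f\in L:f(u)=0\}$. We have $1_{A\cup B}\in L'$ and $L=L'\oplus\mathbb R1_A$. So the original model is obtained from the merged one by a coin with gate $A\cup B$.

It remains to check that the merged model is neutral. If the coin has bias $\theta$, the orthogonal complement of $L'$ in $L$ is spanned by $g=1_A-\theta1_{A\cup B}$. The leverage is the sum of squares of an orthonormal basis, so the merged model has leverage $\kappa-g^2/\|g\|^2$. This belongs to $L$, since $g^2$ is a combination of $1_A$ and $1_B$. It is constant on merged pairs, so it belongs to $L'$.

By induction the merged model is a coin model, and therefore so is the original. This proves Theorem 3. ∎

The section can be summarised as follows.

> *In a regular exponential family, recursive maximum likelihood either preserves the averaged distribution exactly, or shifts it from almost every start on the time scale of $M$ generations. The first case occurs only for coin models.*

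## 5 Application to standard models

A face of a coin model is again a coin model. Indeed, Theorem 1(a) covers the closure, so the face model is fair, and Theorem 1 applies to it.

### 5.1 Markov random fields

Take finitely many variables, each with a finite set of at least two values. Let $\mathcal I$ be a collection of sets of variables, called interactions, that contains all singletons and is closed under taking subsets. The *hierarchical model* consists of the distributions proportional to $\exp\sum_{I\in\mathcal I}f_I(z_I)$, with arbitrary $f_I$. It is *decomposable* if the variables can be deleted one at a time, each lying in only one maximal interaction when it is deleted.

**Corollary 6.** *A hierarchical model is fair if and only if it is decomposable. In particular, a fully visible Boltzmann machine with free fields and couplings is fair if and only if its graph is a forest.*

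*Proof.* For a decomposable model, add the variables in the reverse order of deletion. Each new variable has a free histogram for each value of the other variables in its maximal interaction. The indicators of these values are existing features, so the histograms can be built from coins.

Conversely, suppose that the model is a coin model. Let $x$ and $y$ be outcomes that differ only in the last toss, with $y$ in the heads event $A$. As configurations they differ at some variable $i$.

For any interaction $I\ni i$, the feature $1\{z_I=y_I\}$ increases by one from $x$ to $y$. A feature changes by the same amount whenever the last toss changes from tails to heads. So this feature equals one on all of $A$.

Thus $1_A$ is supported on $\{z_J=y_J\}$, where $J$ is the union of the interactions containing $i$. If $J\notin\mathcal I$, taking a difference in every variable of $J$ would annihilate all features. It does not annihilate $1_A$ when each difference is taken between $y_j$ and another value. Hence $J\in\mathcal I$, and $i$ lies in only one maximal interaction.

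Fixing the value of variable $i$ gives a face, whose model is the hierarchical model with $i$ deleted. Induction finishes the proof. ∎

### 5.2 Softmax layers

Let contexts $1,\dots,n$ have fixed, distinct embeddings $e_i\in\mathbb R^k$, and let the vocabulary be finite with at least two tokens. Consider the model of context–token pairs
$$p(i,y)=\pi_i\,\frac{\exp(b_y+v_y\cdot e_i)}{\sum_{y'}\exp(b_{y'}+v_{y'}\cdot e_i)},$$
in which $\pi$, $b$ and $v$ are all learned. This is an exponential family.

**Corollary 7.** *This model is fair if and only if the embeddings are affinely independent. In particular, it is not fair when $n>k+1$.*

*Proof.* Affinely independent embeddings give the full histogram on pairs, which is fair.

Conversely, suppose that the model is fair. Restrict it to the face with two tokens $y\in\{0,1\}$. This face is fair, and hence neutral by (3).

Put $\tilde e_i=(1,e_i)$ and $\mu_i=p(1\mid i)$. Let $H=\sum_i\pi_i\mu_i(1-\mu_i)\tilde e_i\tilde e_i^\top$, inverted on the span of the $\tilde e_i$. The leverage is
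$$\kappa(i,y)=1/\pi_i+(y-\mu_i)^2\,\tilde e_i^\top H^{-1}\tilde e_i .$$
By neutrality, $\kappa(i,1)-\kappa(i,0)$ is a linear function of $\tilde e_i$.

Choose the logits to be $s\lambda_i$, where the $\lambda_i$ are distinct, positive and linear in $\tilde e_i$. Choose $\pi_i\propto1/(\mu_i(1-\mu_i))$, so that $H$ varies with $s$ only by a scalar. Any relation $\sum_ic_i\tilde e_i=0$ then gives
$$\sum_ic_ir_i\tanh(s\lambda_i/2)=0\quad\text{for all }s,$$
with fixed $r_i>0$. These hyperbolic tangents approach one at distinct exponential rates, so they are linearly independent. Hence all $c_i$ vanish. ∎

## 6 Discussion and Conclusion

The histogram suggests that model collapse is pure sampling noise. Among regular exponential families, this picture is correct only for coin models. In the others, sampling noise interacts with the constraints of the model and produces a systematic shift, although the model is correctly specified and the sample mean of every feature is unbiased. More data per generation slows the shift. On finite sample spaces, Theorem 2 shows that the final bias nevertheless has a nonzero limit for almost every start.

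The bias can be nearly total in a large model. Take a finite model, a start and a sample size with $\nu_M\ne p_0$, and form $n$ independent copies with separate parameters. The copies evolve independently, so the final law is $\nu_M^{\otimes n}$. Its total variation distance from $p_0^{\otimes n}$ tends to one as $n\to\infty$.

Our results concern fixed features, and the family is held fixed as $M$ grows. They do not cover latent variables, learned embeddings, or training with a constant fraction of real data. Classifying the fair models outside exponential families remains open.

## A Appendix

### A.1 Accumulation of the bias

We prove (3). Let $p_0$ have mean $m_0$, and assume $\rho=\rho(p_0)>0$, since otherwise there is nothing to prove.

By $L^1$–$L^\infty$ duality, there is a function $b$ with $|b|\le1$ such that $\mathbb E_{p_0}[bf]=0$ for all $f\in L$ and $\mathbb E_{p_0}[b\kappa]=\rho$. The function $g(m)=\int b\,\varphi_m\,dh$ is smooth. By the choice of $b$ and by (2),
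$$g(m_0)=0,\qquad\nabla g(m_0)=0,\qquad\operatorname{tr}(\Sigma\nabla^2g)(m_0)=\rho .$$
Write $g_t=\int b\,dp_t$, so that $|g_t|\le1$.

Fix a closed ball $B_0$ of means of the model, centred at $m_0$. Let $B$ be a concentric ball whose radius $r$ is less than half that of $B_0$. Let $\tau$ be the first generation that is not a member of the model with mean in $B$.

For $t<\tau$, let $m_t$ be the mean of $p_t$, and let $\xi_t=\bar x_t-m_t$ be the sampling error. Conditionally on the past, $\xi_t$ has mean zero, covariance $\Sigma(m_t)/M$ and fourth moment $O(M^{-2})$, uniformly. So $\bar x_t\notin B_0$ has probability $O(M^{-2})$.

When $\bar x_t\in B_0$, the learner's correction changes $g$ by $O(|\bar x_t-m_0|/M+M^{-2})$, because $\nabla g(m_0)=0$. Taylor's formula therefore gives, on $\{t<\tau\}$,
$$\mathbb E[g_{t+1}-g_t\mid\text{past}]=\frac{\rho/2+O(r)+O(M^{-1/2})}{M}.$$
Given $0<\varepsilon<\rho/2$, fix $r$ so that this is at least $(\rho/2-\varepsilon)/M$ for large $M$.

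Let $T=\lfloor sM\rfloor$. The corrections over $T$ steps total $O(s)$, which is less than $r/2$ for small $s$. Thus $\tau\le T$ requires a partial sum of the stopped martingale differences $\xi_t$ to exceed $r/4$ in norm. By Burkholder's inequality, the maximum of these sums has fourth moment $O(T^2/M^2)$. Hence $\mathbb P(\tau\le T)=O_r(s^2)$.

Summing the increments up to $T\wedge\tau$, and using $|g_t|\le1$, we obtain
$$\mathbb Eg_T\ge(\rho/2-\varepsilon)\,T/M-O_r(s^2).$$
Since $g_0=0$, we have $d_{\rm TV}(\mathbb Ep_T,p_0)\ge\frac12\mathbb Eg_T$. Let $M\to\infty$, divide by $s$, and let $s\downarrow0$ and then $\varepsilon\downarrow0$. This gives (3). ∎

### A.2 The law of the absorbing state

We prove Theorem 2.

**Absorption.** The means $m_t$ form a martingale and a Markov chain, with finitely many possible values for $t\geq1$. They are therefore eventually constant at a state with $\Sigma=0$. By the description of the closure in Section 3, $\Sigma$ is continuous on $\Delta$. In the relative interior of a face, it is analytic and positive definite along that face. So it vanishes only at vertices.

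**Diffusion limit.** The increments have mean zero, covariance $\Sigma(m_t)/M$ and fourth moment $O(M^{-2})$. Under these conditions the processes $s\mapsto m_{\lfloor sM\rfloor}$ are tight, and each limit point is a continuous $\Delta$-valued martingale $W$ with quadratic variation $\int\Sigma(W_s)\,ds$ (Stroock and Varadhan, 1979, Chapter 11).

The law of such a martingale is determined by its start. To see this, induct on the dimension of the face containing the start in its relative interior. Until it reaches the relative boundary, $W$ solves a stochastic differential equation with locally Lipschitz coefficient $\Sigma^{1/2}$, so its law is unique up to that time. Once it reaches a proper face it stays there, because a nonnegative martingale stays at zero. Its conditional law from then on is unique by induction.

Since $W$ is bounded, it converges and has finite total quadratic variation. Its limit is therefore a vertex. Let $\nu(m)$ be the law of this vertex when $W_0=m$.

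**Convergence of the final laws.** Consider any $\Delta$-valued martingale that ends at a vertex. If it starts within distance $\varepsilon$ of a vertex $v$, it ends elsewhere with probability $O(\varepsilon)$. This follows by applying Markov's inequality to an affine function that vanishes at $v$ and is at least one at the other vertices.

Let $\chi$ be a Lipschitz vector-valued function with $\chi(v)=\delta_v$ at each vertex. Then $|\nu_M-\chi|$ and $|\nu-\chi|$ are bounded by a constant times the distance to the vertex set, uniformly in $M$.

Suppose that $m^{(M)}\to m$. Apply these bounds at generation $\lfloor sM\rfloor$, let $M\to\infty$, and then let $s\to\infty$. This gives $\nu_M(m^{(M)})\to\nu(m)$. Since $\Delta$ is compact, $\nu$ is continuous and the convergence is uniform.

**The equation.** Take a small ball in the relative interior of a face. By the strong Markov property, $\nu$ equals the expectation of its value at the exit point from the ball. It is therefore the classical solution of the Dirichlet problem for $\operatorname{tr}(\Sigma\nabla^2)$ on that ball. This operator is elliptic with analytic coefficients, so $\nu$ is analytic in the relative interior of the face. Uniqueness follows from the maximum principle, applied to the faces in order of increasing dimension.

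**The dichotomy.** For a coin model, letting $t\to\infty$ in $\mathbb Ep_t=p_0$ gives $\nu_M=p_0$.

For any other model, Theorem 3 and (2) show that some $w_x$ fails the equation $\operatorname{tr}(\Sigma\nabla^2w_x)=0$ in the relative interior of $\Delta$. The mass $\nu_x$ that $\nu$ gives to $x$ satisfies it. So $\nu_x-w_x$ is a nonzero analytic function there, and its zero set is Lebesgue-null. ∎
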